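# A Short Proof of Asymptotic Normality for Derivative-Free Stochastic Sequential Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Derivative-Free Stochastic Sequential Quadratic Programming (DF-SSQP) method of Na (2025), which minimizes a stochastic objective under deterministic equality constraints from function values alone. The main theorem of that work states that the rescaled primal-dual iterates are asymptotically normal. We give a short, self-contained proof. Subtracting a small multiple of the gradient error from the iterate cancels the momentum and leaves a linear recursion with scalar coefficients. Its remainder is controlled along each sample path, so no stopping time is needed, and the limit follows from the central limit theorem for independent vectors. The proof also weakens the hypotheses: the gradient noise needs only a bounded variance, in place of a moment of order at least three. The same lemmas give a brief proof of global almost sure convergence.

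## 1 Introduction

This paper concerns the equality-constrained stochastic program
$$
\min_{x\in\mathbb R^d}\ f(x)=\mathbb E[F(x;\xi)]\qquad\text{s.t.}\qquad c(x)=0, \tag{1}
$$
where $\xi\sim\mathcal P$, the map $c:\mathbb R^d\to\mathbb R^m$ is deterministic, and only values of $F(\cdot;\xi)$ and $c$ can be observed. Constrained estimation and simulation-based design lead to problems of this form. In such applications one wants a confidence region along with an approximate solution, and this calls for the limiting distribution of the iterates.

Stochastic sequential quadratic programming (SSQP) solves (1) by noisy Newton steps on the KKT equations. Berahas et al. (2021) designed a derivative-based scheme with adaptive stepsizes. Na and Mahoney (2025) and Du et al. (2025) obtained Gaussian limits for the last and the averaged iterate, respectively. Na (2025) dispensed with derivatives by combining the simultaneous perturbation estimates of Spall (1992, 2000) with momentum. More recently, Gao et al. (2025) treated derivative-based SSQP with momentum and inequality constraints, and Ye and Na (2026) treated the averaged iterates of a sketched derivative-free method.

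Our subject is the main theorem of Na (2025, Theorem 4.8). For the primal-dual error $z_k=(x_k-x^\star,\lambda_k-\lambda^\star)$ and the random stepsize $\bar\alpha_k$, it states that
$$
z_k/\sqrt{\bar\alpha_k}\ \xrightarrow{d}\ \mathcal N\big(0,\ \omega\,(W^\star)^{-1}\Omega^\star(W^\star)^{-1}\big),
$$
with the quantities on the right defined in Section 4. The difficulty comes from the momentum. The error of the averaged gradient is correlated over time and is much larger than $\sqrt{\bar\alpha_k}$. It is also multiplied by a random matrix built from the same samples.

The original proof localizes with a stopping time defined by nine conditions and obtains moment bounds by an inductive bootstrap. It then unrolls the iteration into eight terms. The leading term is a doubly averaged martingale, whose second and third moments are computed from nested sums.

We avoid these steps by cancelling the momentum before anything is unrolled. Let $\gamma_k$ be the deterministic part of the stepsize, $\beta_k\gg\gamma_k$ the momentum weight, and $e_k$ the error of the averaged Lagrangian gradient *at the fixed multiplier* $\lambda^\star$. For a constant matrix $K$ and martingale differences $\varepsilon_k$, the method reads
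$$
z_{k+1}\approx(1-\gamma_k)z_k-\gamma_kKe_k,\qquad e_{k+1}\approx(1-\beta_{k+1})e_k+\beta_{k+1}\varepsilon_{k+1}.
$$
The term $\gamma_kKe_k$ drops out of the recursion for $v_k=z_k-(\gamma_{k-1}/\beta_k)Ke_k$, leaving
$$
v_{k+1}\approx(1-\gamma_k)v_k-\gamma_kK\varepsilon_{k+1}.
$$
Apart from the finite-difference bias, every neglected term is a vanishing factor times $\|z_k\|+\|e_k\|$. A crude bound of order $\sqrt{\beta_k}$ on this sum therefore suffices, and one contraction inequality provides it. The only limit theorems we quote are the convergence of $L^2$-bounded martingales and the Lindeberg–Feller theorem.

The ingredients have precedents. Eliminating a fast variable through its own recursion is a standard device for two-time-scale stochastic approximation (Konda and Tsitsiklis, 2004; Mokkadem and Pelletier, 2006), and shifted iterates are familiar from the heavy-ball method (Ghadimi et al., 2015). Following Fort (2015), we bound remainders by an almost surely finite constant times an $L^q$-bounded sequence. Our three preliminary lemmas are variants of results of Chung (1954), Ruszczyński (1980) and Fabian (1968), and we prove them in full. The integral formulas for the finite differences appear in Na (2025). Our contribution is the reduction of DF-SSQP to these elementary facts, together with the weaker hypotheses it permits.

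### 1.1 Notation

The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $C$ is a deterministic constant that may change from line to line. We write $G=\nabla c\in\mathbb R^{m\times d}$ and $\mathcal L(x,\lambda)=f(x)+c(x)^T\lambda$, and abbreviate $c_k=c(x_k)$, $G_k=G(x_k)$, and so on. The $\sigma$-algebra $\mathcal F_k$ records iterations $0,\dots,k$, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{k-1}]$. A **noise** is an adapted sequence of vectors or matrices with $\mathbb E_k\varepsilon_k=0$ and $\sup_k\mathbb E\|\varepsilon_k\|^2<\infty$.

In lemmas and proofs, relations between random sequences hold *almost surely for all large $k$*. The threshold, and the constant in $O(\cdot)$, may depend on the sample path. For $q\in\{1,2\}$ and deterministic $a_k>0$, we write
$$
u_k=\mathcal O_q(a_k)\quad\text{if}\quad u_k=O(a_kV_k)\ \text{ for some random } V_k\ge1 \text{ with } \sup_k\mathbb E V_k^q<\infty .
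$$
Such bounds can be added, and the Cauchy–Schwarz inequality gives $\mathcal O_2(a_k)\,\mathcal O_2(a_k')=\mathcal O_1(a_ka_k')$. If $u_k=\mathcal O_q(a_k)$, then $u_k/a_k$ is bounded in probability by Markov's inequality. If also $\sum a_k<\infty$, then $\sum\|u_k\|<\infty$ almost surely by Tonelli's theorem.

### 1.2 Structure of the paper

Section 2 recalls the method. Sections 3 and 4 state the global and local results, and Section 5 concludes. The complete proof of the main theorem consists of Appendices A, B.1 and C. Appendices B.2 and B.3 serve only the global result.

## 2 Derivative-Free Stochastic SQP

### 2.1 Averaged derivative estimates

Iteration $k$ draws a sample $\xi_k\sim\mathcal P$ and two directions $\Delta_k,\tilde\Delta_k\sim\mathcal P_\Delta$. The three draws are independent of each other and of the past. Let $\Delta^{-1}$ be the vector of entrywise reciprocals, $\Delta^{-T}$ its transpose, $\operatorname{sym}A=(A+A^T)/2$, and $x_k^\pm=x_k\pm b_k\Delta_k$. For a scalar function $\Phi(x;\xi)$, evaluated at $\xi=\xi_k$, define
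$$
\begin{aligned}
\hat\nabla_k\Phi&=\frac{\Phi(x_k^+)-\Phi(x_k^-)}{2b_k}\,\Delta_k^{-1},\\
\hat\nabla_k^2\Phi&=\frac{\Phi(x_k^++\tilde b_k\tilde\Delta_k)-\Phi(x_k^+)-\Phi(x_k^-+\tilde b_k\tilde\Delta_k)+\Phi(x_k^-)}{2b_k\tilde b_k}\,\operatorname{sym}\big(\Delta_k^{-1}\tilde\Delta_k^{-T}\big).
\end{aligned}\tag{2}
$$
Both are linear in $\Phi$. Let $\hat\nabla_kc$ be the matrix with rows $(\hat\nabla_kc^j)^T$. Starting from fixed initial values, the method maintains the averages
$$
\begin{gathered}
\bar g_k=(1-\beta_k)\bar g_{k-1}+\beta_k\hat\nabla_kF,\qquad \bar G_k=(1-\beta_k)\bar G_{k-1}+\beta_k\hat\nabla_kc,\\
\bar B_k=(1-\beta_k)\bar B_{k-1}+\beta_k\Big(\hat\nabla_k^2F+\sum_{j=1}^m\lambda_k^j\,\hat\nabla_k^2c^j\Big).
\end{gathered}\tag{3}
$$

### 2.2 The iteration

The matrices $\bar G_k,\bar B_k$ are regularized to matrices $\tilde G_k,\tilde B_k$ that satisfy (6) below. As in Na (2025), a matrix that already satisfies its bounds is left unchanged. The update is
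$$
\underbrace{\begin{pmatrix}\tilde B_k&\tilde G_k^T\\ \tilde G_k&0\end{pmatrix}}_{\tilde W_k}\begin{pmatrix}d_k\\ \ell_k\end{pmatrix}=-\underbrace{\begin{pmatrix}\bar g_k+\tilde G_k^T\lambda_k\\ c_k\end{pmatrix}}_{\bar\nabla\mathcal L_k},\qquad
\begin{pmatrix}x_{k+1}\\ \lambda_{k+1}\end{pmatrix}=\begin{pmatrix}x_k\\ \lambda_k\end{pmatrix}+\bar\alpha_k\begin{pmatrix}d_k\\ \ell_k\end{pmatrix}. \tag{4}
$$
For fixed $\psi\ge0$ and $p\ge1$, the stepsize may be any adapted choice with
$$
\zeta_k\alpha_k\le\bar\alpha_k\le\zeta_k\alpha_k+\psi\alpha_k^p. \tag{5}
$$
Na (2025) takes $\zeta_k=\nu_k/(\tau_k\kappa_{\nabla f}+\kappa_{\nabla c})$, where $\kappa_{\nabla f},\kappa_{\nabla c}$ are Lipschitz constants and $\tau_k,\nu_k$ are adaptive merit and ratio parameters. Both theorems of that paper assume that $\tau_k,\nu_k$ are eventually constant and positive. We need no other property of them, so we allow any adapted $\zeta_k$ and place the hypotheses directly on it.

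## 3 Global Convergence Analysis

The following four assumptions are in force for the rest of the paper.

**Assumption 3.1.** The iterates and all evaluation points in (2) lie in an open convex set $\mathcal X$. On $\mathcal X$, the functions $f$ and $c$ have bounded derivatives of orders one to three, and $f$ is bounded below. There are positive constants such that, for all $k$, we have $\|c_k\|\le\kappa_c$, $\ \kappa_{1,G}I\preceq G_kG_k^T\preceq\kappa_{2,G}I$, and
$$
\kappa_{1,\tilde G}I\preceq\tilde G_k\tilde G_k^T\preceq\kappa_{2,\tilde G}I,\qquad\|\tilde B_k\|\le\kappa_{2,\tilde B},\qquad u^T\tilde B_ku\ge\kappa_{1,\tilde B}\|u\|^2\ \text{ for }u\in\ker\tilde G_k. \tag{6}
$$
Moreover, $[\kappa_{1,G},\kappa_{2,G}]\subset(\kappa_{1,\tilde G},\kappa_{2,\tilde G})$.

It is standard that (6) implies $\|\tilde W_k^{-1}\|\le C$. To see this, let $\tilde W_k(u,v)=(a,a')$ and split $u=u_0+u_1$ with $u_0\in\ker\tilde G_k$ and $u_1\perp\ker\tilde G_k$. The three relations
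$$
\tilde G_ku_1=a',\qquad \kappa_{1,\tilde B}\|u_0\|^2\le u_0^T(a-\tilde B_ku_1),\qquad \tilde G_k^Tv=a-\tilde B_ku
$$
bound $u_1$, $u_0$ and $v$ in turn.

**Assumption 3.2.** The function $F(\cdot;\xi)$ is differentiable on $\mathcal X$. For $x\in\mathcal X$, we have $\mathbb EF(x;\xi)=f(x)$ and $\mathbb E\|\nabla F(x;\xi)-\nabla f(x)\|^2\le C$.

Na (2025) requires a bounded moment of order $r$, with $r>2$ for global convergence and $r\ge3$ for normality. Either implies this variance bound.

**Assumption 3.3.** The entries of $\Delta\sim\mathcal P_\Delta$ are independent and symmetric about zero, with $0<\kappa_{\Delta_1}\le|\Delta^j|\le\kappa_{\Delta_2}$.

It follows that $D_k=\Delta_k^{-1}\Delta_k^T$ and $\tilde D_k=\tilde\Delta_k^{-1}\tilde\Delta_k^T$ are independent bounded matrices with mean $I$.

**Assumption 3.4.** The sequences $\alpha_k,\beta_k,b_k,\tilde b_k$ equal $\iota_i(k+1)^{-p_i}$ for $i=1,2,3,4$, respectively, where $\iota_i,p_i>0$ and $1/2<p_2<p_1\le1$.

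### 3.1 Accuracy of the derivative estimates

We first record the usual bias bound for simultaneous perturbations (Spall, 1992).

**Lemma 3.5.** *Let $\Phi$ be a fixed linear combination of $F,c^1,\dots,c^m$, and let $\phi(x)=\mathbb E\Phi(x;\xi)$. Then*
$$
\mathbb E_k\|\hat\nabla_k\Phi\|^2\le C,\qquad\|\mathbb E_k\hat\nabla_k\Phi-\nabla\phi(x_k)\|\le Cb_k^2 .
$$
*In particular, $\hat\nabla_k\Phi=\nabla\phi(x_k)+\text{noise}+O(b_k^2)$.*

*Proof.* Given in Appendix B.1.

The global analysis also needs the averages to follow the true derivatives.

**Lemma 3.6.** *Suppose $\zeta_k=O(1)$, and let $\eta_k=\|\bar g_k-\nabla f_k\|+\|\bar G_k-G_k\|$. Then $\bar g_k$, $d_k$ and $\lambda_k+\ell_k$ are $O(1)$. Furthermore, $\eta_k\to0$, $\ \eta_k=\mathcal O_2(\sqrt{\beta_k}+b_k^2+\alpha_k/\beta_k)$, and $\tilde G_k=\bar G_k$ for large $k$.*

*Proof.* Given in Appendix B.2.

### 3.2 Almost sure convergence of the KKT residual

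Let $\lambda_k^\star=-(\tilde G_k\tilde G_k^T)^{-1}\tilde G_k\bar g_k$ be the least-squares multiplier.

**Theorem 3.7.** *Let Assumptions 3.1–3.4 hold with $p_2<2p_1-1$ and $p_1+2p_3>1$. If $0<\liminf\zeta_k\le\limsup\zeta_k<\infty$ almost surely, then*
$$
\|\nabla f_k+G_k^T\lambda_k^\star\|+\|c_k\|\to0\quad\text{almost surely.}
$$

*Proof.* Given in Appendix B.3.

This contains Theorem 3.11 of Na (2025), whose condition $p_3>(1-p_2)/2$ implies $p_1+2p_3>1$.

## 4 Local Asymptotic Normality

We now add the three local assumptions of Na (2025).

**Assumption 4.1.** Almost surely $x_k\to x^\star$, where $x^\star\in\mathcal X$ is a local solution of (1) and $G^\star=G(x^\star)$ has full row rank. Let $\lambda^\star$ be the multiplier with $\nabla\mathcal L(x^\star,\lambda^\star)=0$. The matrix $B^\star=\nabla_x^2\mathcal L(x^\star,\lambda^\star)$ satisfies $\|B^\star\|\le\kappa_{2,B}$ and $u^TB^\star u\ge\kappa_{1,B}\|u\|^2$ on $\ker G^\star$, where $[\kappa_{1,B},\kappa_{2,B}]\subset(\kappa_{1,\tilde B},\kappa_{2,\tilde B})$.

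The inclusion $x^\star\in\mathcal X$ is implicit in Na (2025), where Assumption 3.1 is applied in a neighborhood of $x^\star$.

**Assumption 4.2.** On some open ball $U\subset\mathcal X$ centered at $x^\star$, the function $F(\cdot;\xi)$ is twice differentiable and $\mathbb E\|\nabla^2F(x;\xi)-\nabla^2f(x)\|^2\le C$.

**Assumption 4.3.** There is a deterministic $\zeta>0$ such that, almost surely, $\zeta_k=\zeta$ for all large $k$.

Throughout this section the parameters satisfy
$$
p_3>\frac{p_1}4,\qquad p_4>\frac{p_1-p_2}2,\qquad p>\frac32-\frac{p_2}{2p_1},\qquad\zeta\iota_1>\frac12\ \text{ if }p_1=1. \tag{7}
$$
In particular $p>1$. We set $\gamma_k=\zeta\alpha_k$, $\ z_k=(x_k-x^\star,\lambda_k-\lambda^\star)$, and
$$
W^\star=\begin{pmatrix}B^\star&(G^\star)^T\\ G^\star&0\end{pmatrix},\qquad
\Omega^\star=\begin{pmatrix}S&0\\0&0\end{pmatrix},\qquad
\omega=\begin{cases}\dfrac{\zeta\iota_1}{2\zeta\iota_1-1},&p_1=1,\\[2mm] 1/2,&p_1<1,\end{cases}
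$$
where $S=\mathbb E[\Delta^{-1}\Delta^T\operatorname{Cov}(\nabla F(x^\star;\xi))\Delta\Delta^{-T}]$.

The first lemma gives consistency and shows that the KKT matrix eventually becomes a plain moving average.

**Lemma 4.4.** *Almost surely $z_k\to0$ and $\tilde W_k\to W^\star$. For large $k$, we have $\tilde G_k=\bar G_k$, $\ \tilde B_k=\bar B_k$, and*
$$
\tilde W_k-W^\star=(1-\beta_k)(\tilde W_{k-1}-W^\star)+\beta_k\big\{\text{noise}+O(\|z_k\|+b_k+\tilde b_k)\big\}. \tag{8}
$$

*Proof.* Given in Appendix C.1.

Since $\|\tilde W_k^{-1}\|\le C$, the limit $W^\star$ is invertible. Let $K$ consist of the first $d$ columns of $(W^\star)^{-1}$. We freeze the multiplier at $\lambda^\star$ and define
$$
\Lambda(x;\xi)=F(x;\xi)+c(x)^T\lambda^\star,\qquad h(x)=\nabla_x\mathcal L(x,\lambda^\star).
$$
The errors of the raw and the averaged estimate of $h(x_k)$ are
$$
n_k=\hat\nabla_k\Lambda-h(x_k),\qquad e_k=\bar g_k+\bar G_k^T\lambda^\star-h(x_k).
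$$
By Lemma 3.5, $n_k=\varepsilon_k+O(b_k^2)$ with the noise $\varepsilon_k=\hat\nabla_k\Lambda-\mathbb E_k\hat\nabla_k\Lambda$. All remainders will be expressed through
$$
N_k=\|z_k\|+\|e_k\|,\qquad\theta_k=\|z_k\|+\|\tilde W_k-W^\star\|+\alpha_k^{p-1}+\alpha_k/\beta_k .
$$
Lemma 4.4 shows that $\theta_k\to0$. The next lemma makes precise the two recursions of the introduction.

**Lemma 4.5.** *We have*
$$
z_{k+1}=(1-\gamma_k)z_k-\gamma_kKe_k+O(\gamma_k\theta_kN_k), \tag{9}
$$
$$
e_{k+1}=(1-\beta_{k+1})e_k+\beta_{k+1}n_{k+1}+O(\gamma_kN_k). \tag{10}
$$
*Moreover, $\theta_kN_k+b_k^2=\mathcal O_1(k^{-s})$ for some $s>p_1/2$.*

*Proof.* Given in Appendix C.2.

Subtracting a multiple of (10) from (9) yields the main theorem.

**Theorem 4.6.** *Under Assumptions 3.1–3.4 and 4.1–4.3 and condition (7),*
$$
\frac1{\sqrt{\bar\alpha_k}}\,(x_k-x^\star,\ \lambda_k-\lambda^\star)\ \xrightarrow{d}\ \mathcal N\big(0,\ \omega\,(W^\star)^{-1}\Omega^\star(W^\star)^{-1}\big).
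$$

*Proof.* Given in Appendix C.3.

Theorem 4.8 of Na (2025) has the same conclusion and the same conditions on $p_1,p_2,p$ and $\zeta\iota_1$. For the remaining parameters, including the moment order $r$ of the gradient noise, it requires
$$
p_3>\max\Big\{\frac{1-p_2}2,\frac{p_1}4\Big\},\qquad p_4>\frac{p_3}2+\frac{p_1-p_2}4,\qquad r\ge3,\qquad r(p_1-p_2)>1.
$$
Because $p_2>1/2\ge p_1/2$, we have $p_3>p_1/4>(p_1-p_2)/2$. The condition on $p_4$ above therefore implies the one in (7), and Theorem 4.6 covers every case of the original theorem. It also allows $r=2$ for all $p_1$ and $p_2$, whereas the original moment order grows without bound as $p_2$ approaches $p_1$.

## 5 Conclusion

After one change of variable, the DF-SSQP error is a weighted sum of independent vectors plus a negligible remainder. This explains why the momentum weight is absent from the limiting covariance, and why a bounded variance suffices. The local argument uses the averaged Hessian only through its convergence and its rate. It would be of interest to carry the argument over to sketched Newton systems and to inequality constraints.

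## Appendix A. Preliminary Lemmas

**Lemma A.1.** *Let $\rho_k\sim\iota k^{-a}$ be deterministic, with $\iota>0$ and $0<a\le1$. Suppose $u_k\ge0$ and $\|y_k\|\le(1-\rho_k)\|y_{k-1}\|+\rho_ku_k$ for large $k$.*

*(a) We have $\limsup\|y_k\|\le\limsup u_k$.*

*(b) Let $s>0$, with $s<\iota$ if $a=1$. If $u_k=\mathcal O_q(k^{-s})$, then $y_k=\mathcal O_q(k^{-s})$.*

*Proof.* (a) If $L>\limsup u_k$, then $(\|y_k\|-L)_+\le(1-\rho_k)(\|y_{k-1}\|-L)_+$ for large $k$. This tends to zero because $\sum\rho_k=\infty$.

(b) Put $Y_k=k^s\|y_k\|$. For some deterministic $\delta>0$ and large $k$,
$$
\Big(\frac k{k-1}\Big)^s(1-\rho_k)=1-\rho_k+\frac sk+o(\rho_k)\le1-\delta\rho_k .
$$
Fix a deterministic $k_0$ beyond which $0<\delta\rho_k<1$, and let $V_k$ be the variables in the bound on $u_k$. There are finite random $M$ and $k_1\ge k_0$ such that
$$
Y_k\le(1-\delta\rho_k)Y_{k-1}+\delta\rho_kMV_k\qquad\text{for }k>k_1 .
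$$
Define $\bar V_{k_0}=1$ and $\bar V_k=(1-\delta\rho_k)\bar V_{k-1}+\delta\rho_kV_k$. Each $\bar V_k$ is a deterministic convex combination of $1$ and the $V_i$, so $\bar V_k\ge1$ and $\sup_k\mathbb E\bar V_k^q<\infty$. By induction, $Y_k\le\max\{M,Y_{k_1}\}\bar V_k$ for $k\ge k_1$. ∎

**Lemma A.2.** *Suppose $y_k=(1-\beta_k)y_{k-1}+\beta_k(\varepsilon_k+u_k)$ for large $k$, where $\varepsilon_k$ is any noise. Then $\limsup\|y_k\|\le\limsup\|u_k\|$. If $u_k=\mathcal O_2(k^{-s})$ with $s>0$, then $y_k=\mathcal O_2(\sqrt{\beta_k}+k^{-s})$.*

*Proof.* Let $\bar\varepsilon_{-1}=0$ and $\bar\varepsilon_k=(1-\beta_k)\bar\varepsilon_{k-1}+\beta_k\varepsilon_k$. Lemma A.1 applies to $y_k-\bar\varepsilon_k$ with $a=p_2<1$. It remains to show that $\bar\varepsilon_k=\mathcal O_2(\sqrt{\beta_k})$ and $\bar\varepsilon_k\to0$, which we do entrywise.

Orthogonality gives $\mathbb E\bar\varepsilon_k^2\le(1-\beta_k)\mathbb E\bar\varepsilon_{k-1}^2+C\beta_k^2$ for large $k$. For deterministic sequences $\mathcal O_q$ and $O$ coincide, so Lemma A.1(b) yields $\mathbb E\bar\varepsilon_k^2=O(\beta_k)$. This is the first claim.

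Since $\sum\beta_k^2<\infty$, the martingale $\sum\beta_i\varepsilon_i$ is bounded in $L^2$. Its tails $T_k=\sum_{i>k}\beta_i\varepsilon_i$ thus tend to zero almost surely. The second claim follows from Lemma A.1(a) and the identity
$$
\bar\varepsilon_k+T_k=(1-\beta_k)(\bar\varepsilon_{k-1}+T_{k-1})+\beta_kT_{k-1}.\qquad∎
$$

**Lemma A.3.** *Let $\gamma_k$ and $\omega$ be as in Section 4. Let $\varepsilon_k$ and $\varepsilon_k^\star$ be any vector noises such that the $\varepsilon_k^\star$ are i.i.d. with covariance $\Sigma$ and $\mathbb E\|\varepsilon_k-\varepsilon_k^\star\|^2\to0$. If*
$$
v_{k+1}=(1-\gamma_k)v_k+\gamma_k\varepsilon_{k+1}+\gamma_k\,\mathcal O_1(k^{-s})\qquad\text{for some }s>p_1/2,
$$
*then $v_k/\sqrt{\gamma_k}\xrightarrow{d}\mathcal N(0,\omega\Sigma)$.*

*Proof.* Define $\rho_k$ by $1-\rho_k=(1-\gamma_k)^2\gamma_k/\gamma_{k+1}$. Then $\rho_k=2\gamma_k-p_1/k+o(\gamma_k)\sim\gamma_k/\omega$. Fix a deterministic $k_0$ from which on $\gamma_k,\rho_k\in(0,1)$, and let
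$$
w_{k_0}=0,\qquad w_{k+1}=(1-\gamma_k)w_k+\gamma_k\varepsilon_{k+1}.
$$
If $p_1=1$, decrease $s$ so that $1/2<s<\zeta\iota_1$. Lemma A.1(b) gives $v_k-w_k=\mathcal O_1(k^{-s})=o_p(\sqrt{\gamma_k})$, so it suffices to treat
$$
\frac{w_k}{\sqrt{\gamma_k}}=\sum_{i=k_0}^{k-1}a_{k,i}\,\varepsilon_{i+1},\qquad a_{k,i}^2=\frac{\gamma_i^2}{\gamma_{i+1}}\prod_{j=i+1}^{k-1}(1-\rho_j).
$$
The sums $\sigma_k=\sum_ia_{k,i}^2$ satisfy $\sigma_{k+1}=(1-\rho_k)\sigma_k+\rho_k(\omega+o(1))$, so $\sigma_k\to\omega$ by Lemma A.1(a). Also $\max_i|a_{k,i}|\to0$, since $a_{k,i}\to0$ for each fixed $i$, and $a_{k,i}^2\le\gamma_i^2/\gamma_{i+1}$ is small for large $i$.

By orthogonality, replacing $\varepsilon$ with $\varepsilon^\star$ changes the sum by a vector with second moment
$$
\sum_ia_{k,i}^2\,\mathbb E\|\varepsilon_{i+1}-\varepsilon_{i+1}^\star\|^2\to0 .
$$
Finally, for i.i.d. centered vectors with covariance $\Sigma$, the conditions $\sigma_k\to\omega$ and $\max_i|a_{k,i}|\to0$ imply $\sum_ia_{k,i}\varepsilon_{i+1}^\star\xrightarrow{d}\mathcal N(0,\omega\Sigma)$ by the Lindeberg–Feller theorem. ∎

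## Appendix B. Proofs of Section 3

### B.1 Proof of Lemma 3.5

The fundamental theorem of calculus gives
$$
\hat\nabla_k\Phi=D_k\cdot\frac12\int_{-1}^1\nabla\Phi(x_k+tb_k\Delta_k;\xi_k)\,dt. \tag{B.1}
$$
Here, and in the similar formulas below, the moment assumptions make the integrand almost surely integrable, which justifies the formula. Jensen's inequality and Assumptions 3.1–3.3 then give $\mathbb E_k\|\hat\nabla_k\Phi\|^2\le C$.

Integrating out $\xi_k$ in (2) shows that $\mathbb E_k\hat\nabla_k\Phi=\mathbb E_k\hat\nabla_k\phi$. Now apply (B.1) to $\phi$. The linear Taylor term is odd in $t$, so the average over $t$ is within $Cb_k^2$ of $\nabla\phi(x_k)$. Since $\mathbb E_kD_k=I$, the bias bound follows. ∎

### B.2 Proof of Lemma 3.6

Lemmas 3.5 and A.2 give $\bar g_k=O(1)$. By (4),
$$
\tilde W_k\,(d_k,\ \lambda_k+\ell_k)=-(\bar g_k,\ c_k). \tag{B.2}
$$
Hence $d_k$ and $\lambda_k+\ell_k$ are $O(1)$, and $x_{k+1}-x_k=O(\alpha_k)$. As $\nabla f$ is Lipschitz, (3) becomes
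$$
\bar g_k-\nabla f_k=(1-\beta_k)(\bar g_{k-1}-\nabla f_{k-1})+\beta_k\big\{\text{noise}+O(b_k^2+\alpha_k/\beta_k)\big\}.
$$
The same recursion holds for $\bar G_k-G_k$, so Lemma A.2 gives both claims on $\eta_k$. By the strict inclusion in Assumption 3.1, $\bar G_k$ eventually satisfies its bounds in (6). ∎

### B.3 Proof of Theorem 3.7

We use the customary merit function argument (cf. Berahas et al., 2021), one path at a time. The hypotheses force $p_1>3/4$, so $p_1+p_2/2$, $\ p_1+2p_3$ and $2p_1-p_2$ all exceed $1$. By Lemma 3.6, $\pi_k=\alpha_k\eta_k+\alpha_k^2$ is almost surely summable.

The bounded vector $d_k$ lies within $O(\|c_k\|)$ of $\ker\tilde G_k$. Thus (B.2) and (6) give, for a finite random $M>0$,
$$
\bar g_k^Td_k=-d_k^T\tilde B_kd_k+c_k^T(\lambda_k+\ell_k)\le-\kappa_{1,\tilde B}\|d_k\|^2+M\|c_k\|.
$$
By Taylor's formula, $f_{k+1}=f_k+\bar\alpha_k\bar g_k^Td_k+O(\pi_k)$ and $c_{k+1}=(1-\bar\alpha_k)c_k+O(\pi_k)$. Hence $\varphi_k=f_k+(M+1)\|c_k\|$ satisfies
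$$
\varphi_{k+1}\le\varphi_k-\bar\alpha_k\big(\kappa_{1,\tilde B}\|d_k\|^2+\|c_k\|\big)+O(\pi_k).
$$
Since $\varphi_k$ is bounded below and $\alpha_k=O(\bar\alpha_k)$, we obtain $\sum\alpha_k(\|d_k\|^2+\|c_k\|)<\infty$.

The projector $P(G)=I-G^T(GG^T)^{-1}G$ is Lipschitz on the compact set of Jacobians allowed by (6). Put $R_k=\|P(G_k)\nabla f_k\|+\|c_k\|$, so that $R_{k+1}-R_k=O(\alpha_k)$. Both $P(G_k)\nabla f_k$ and $\nabla f_k+G_k^T\lambda_k^\star$ are within $O(\eta_k)$ of
$$
\bar g_k+\tilde G_k^T\lambda_k^\star=P(\tilde G_k)\bar g_k=-P(\tilde G_k)\tilde B_kd_k=O(\|d_k\|).
$$
Therefore $\sum\alpha_kR_k^2<\infty$, and it suffices to show $R_k\to0$.

This last step is a known fact about sequences (cf. Alber et al., 1998). The increments $R_{k+1}^3-R_k^3=O(\alpha_k(R_k^2+R_{k+1}^2))$ are summable, so $R_k$ converges. The limit is zero because $\sum\alpha_k=\infty$. ∎

## Appendix C. Proofs of Section 4

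### C.1 Proof of Lemma 4.4

**Gradient and Jacobian.** By Lemma 3.5,
$$
(\hat\nabla_kF,\ \hat\nabla_kc)=(\nabla f(x^\star),\ G^\star)+\text{noise}+O(\|x_k-x^\star\|+b_k^2). \tag{C.1}
$$
Lemma A.2 gives $\bar g_k\to\nabla f(x^\star)$ and $\bar G_k\to G^\star$. The spectrum of $G^\star(G^\star)^T=\lim G_kG_k^T$ lies in $(\kappa_{1,\tilde G},\kappa_{2,\tilde G})$, so $\tilde G_k=\bar G_k$ for large $k$.

**Multiplier.** By (4),
$$
\tilde W_k\,(d_k,\ \ell_k+\lambda_k-\lambda^\star)=-(\bar g_k+\tilde G_k^T\lambda^\star,\ c_k)\to0,
$$
so $\ell_k=-(\lambda_k-\lambda^\star)+o(1)$. For large $k$ we have $\gamma_k\le\bar\alpha_k\le2\gamma_k\le1$, and hence
$$
\|\lambda_{k+1}-\lambda^\star\|\le(1-\gamma_k)\|\lambda_k-\lambda^\star\|+\gamma_k\,o(1).
$$
Lemma A.1(a) gives $\lambda_k\to\lambda^\star$, and so $z_k\to0$.

**Hessian.** Let $A_k\in\mathcal F_{k-1}$ be the event that the closed ball of radius $\sqrt d\,\kappa_{\Delta_2}(b_k+\tilde b_k)$ about $x_k$ lies in $U$. It occurs for all large $k$. On $A_k$, for $\Phi$ equal to $\Lambda$, $\mathcal L(\cdot,\lambda^\star)$ or $c^j$,
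$$
\hat\nabla_k^2\Phi=\operatorname{sym}\Big(D_k\Big[\frac12\int_{-1}^1\!\int_0^1\nabla^2\Phi(x_k+tb_k\Delta_k+t'\tilde b_k\tilde\Delta_k;\xi_k)\,dt'\,dt\Big]\tilde D_k^T\Big).
$$
Taking $\Phi=c^j$ shows that $\hat\nabla_k^2c^j=O(1)$. Taking $\Phi=\Lambda$ and using Assumption 4.2 shows that $\mathbf 1_{A_k}(\hat\nabla_k^2\Lambda-\mathbb E_k\hat\nabla_k^2\Lambda)$ is a noise.

Integrating out $\xi_k$ in (2) replaces $\Lambda$ by $\mathcal L(\cdot,\lambda^\star)$, whose Hessian is Lipschitz. Since $\mathbb E[D_kB^\star\tilde D_k^T]=B^\star$, it follows that on $A_k$
$$
\|\mathbb E_k\hat\nabla_k^2\Lambda-B^\star\|\le C(\|x_k-x^\star\|+b_k+\tilde b_k).
$$
The matrix that is averaged into $\bar B_k$ in (3) therefore equals
$$
\hat\nabla_k^2\Lambda+O(\|\lambda_k-\lambda^\star\|)=B^\star+\text{noise}+O(\|z_k\|+b_k+\tilde b_k), \tag{C.2}
$$
and Lemma A.2 gives $\bar B_k\to B^\star$.

In particular, $\|\bar B_k\|\le\kappa_{2,\tilde B}$ for large $k$. If unit vectors $u_k\in\ker\tilde G_k$ satisfied $u_k^T\bar B_ku_k<\kappa_{1,\tilde B}$ infinitely often, a limit point $u\in\ker G^\star$ would satisfy $u^TB^\star u\le\kappa_{1,\tilde B}<\kappa_{1,B}$, contrary to Assumption 4.1. Hence $\tilde B_k=\bar B_k$ for large $k$, and $\tilde W_k\to W^\star$. Relation (8) now follows from (3), (C.1) and (C.2). ∎

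### C.2 Proof of Lemma 4.5

**The recursions.** For large $k$ we have $\tilde G_k=\bar G_k$, and $\lambda_k$ cancels exactly in
$$
\bar\nabla\mathcal L_k-\tilde W_kz_k=\begin{pmatrix}e_k+h(x_k)-\tilde B_k(x_k-x^\star)\\ c_k-\tilde G_k(x_k-x^\star)\end{pmatrix}=\begin{pmatrix}e_k\\0\end{pmatrix}+O(\theta_k\|z_k\|).
$$
The last equality is Taylor's formula at $x^\star$, where $h$ and $c$ vanish and have derivatives $B^\star$ and $G^\star$. Multiply by $-\bar\alpha_k\tilde W_k^{-1}$, and use $\bar\alpha_k=\gamma_k(1+O(\theta_k))$ and $\tilde W_k^{-1}=(W^\star)^{-1}+O(\theta_k)$. This gives (9).

By (3) and the linearity of $\hat\nabla_k$,
$$
e_{k+1}=(1-\beta_{k+1})\big(e_k+h(x_k)-h(x_{k+1})\big)+\beta_{k+1}n_{k+1}.
$$
The map $h$ is Lipschitz, and $z_{k+1}-z_k=O(\gamma_kN_k)$ by (9). This gives (10).

**The size of $N_k$.** Let $\bar n_{-1}=0$, $\ \bar n_k=(1-\beta_k)\bar n_{k-1}+\beta_kn_k$, and $r_k=e_k-\bar n_k$. Since $2p_3>p_2/2$, Lemma A.2 gives $\bar n_k=\mathcal O_2(\sqrt{\beta_k})$.

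Fix $\delta\in(0,1/2)$, small enough that $(1-2\delta)\zeta\iota_1>1/2$ if $p_1=1$. As $\theta_k\to0$, relations (9) and (10) give a finite, possibly random, $M>0$ such that
$$
\begin{aligned}
\|z_{k+1}\|&\le\big(1-(1-\delta)\gamma_k\big)\|z_k\|+M\gamma_k\|e_k\|,\\
\|r_{k+1}\|&\le(1-\beta_{k+1})\|r_k\|+M\gamma_k\big(\|z_k\|+\|e_k\|\big).
\end{aligned}
$$
Put $Y_k=\|z_k\|+(\delta/M)\|r_k\|$. Then
$$
\begin{aligned}
Y_{k+1}&\le\big(1-(1-2\delta)\gamma_k\big)\|z_k\|+(1-\beta_{k+1})\frac\delta M\|r_k\|+(M+\delta)\gamma_k\big(\|r_k\|+\|\bar n_k\|\big)\\
&\le\big(1-(1-2\delta)\gamma_k\big)Y_k+(M+\delta)\gamma_k\|\bar n_k\|,
\end{aligned}
$$
where the second line holds for large $k$ because $\gamma_k=o(\beta_{k+1})$. Lemma A.1(b), with exponent $p_2/2<1/2$, gives $Y_k=\mathcal O_2(\sqrt{\beta_k})$. Hence $N_k=\mathcal O_2(\sqrt{\beta_k})$.

**The size of $\theta_k$.** Inserting this bound into (8) and applying Lemma A.2 gives $\tilde W_k-W^\star=\mathcal O_2(\sqrt{\beta_k}+b_k+\tilde b_k)$. Thus
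$$
\theta_k=\mathcal O_2(k^{-\mu}),\qquad\mu=\min\{p_2/2,\ p_3,\ p_4,\ (p-1)p_1,\ p_1-p_2\}.
$$
Each entry exceeds $(p_1-p_2)/2$. Indeed, the first two exceed $p_1/4>(p_1-p_2)/2$, the next two are covered by (7), and the last is twice that positive number. Therefore $\theta_kN_k+b_k^2=\mathcal O_1(k^{-s})$ with $s=\min\{\mu+p_2/2,\ 2p_3\}>p_1/2$. ∎

### C.3 Proof of Theorem 4.6

**Cancelling the momentum.** Let
$$
t_k=\gamma_{k-1}/\beta_k,\qquad v_k=z_k-t_kKe_k .
$$
Then $t_{k+1}\beta_{k+1}=\gamma_k$ and $t_k=O(\theta_k)$. Since $1/k=O(\gamma_k)$, we also have
$$
t_{k+1}=t_k(1+O(1/k))=(1-\gamma_k)t_k+O(\gamma_k\theta_k).
$$
Multiplying (10) by $t_{k+1}K$ therefore gives
$$
t_{k+1}Ke_{k+1}=(1-\gamma_k)t_kKe_k-\gamma_kKe_k+\gamma_kKn_{k+1}+O(\gamma_k\theta_kN_k).
$$
Subtract this from (9). The terms $\gamma_kKe_k$ cancel, and $n_k=\varepsilon_k+O(b_k^2)$ yields
$$
v_{k+1}=(1-\gamma_k)v_k-\gamma_kK\varepsilon_{k+1}+\gamma_k\,O(\theta_kN_k+b_k^2). \tag{C.3}
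$$
By Lemma 4.5, the remainder has the form required in Lemma A.3. The same bound gives $z_k-v_k=O(\theta_kN_k)=o_p(\sqrt{\gamma_k})$.

**Identifying the noise.** Integrating the Hessian along a segment and using Assumption 4.2, we obtain
$$
\mathbb E\|\nabla\Lambda(x;\xi)-\nabla\Lambda(x^\star;\xi)\|^2\le C\|x-x^\star\|^2\qquad\text{for }x\in U. \tag{C.4}
$$
The difference quotients of $\Lambda(\cdot;\xi)$ at $x^\star$ thus converge in $L^2$, so $\mathbb E\nabla\Lambda(x^\star;\xi)=h(x^\star)=0$. Consequently
$$
\varepsilon_k^\star=D_k\nabla\Lambda(x^\star;\xi_k)
$$
is an i.i.d. noise with covariance $\mathbb E[D_k\operatorname{Cov}(\nabla F(x^\star;\xi))D_k^T]=S$. By (B.1) and (C.4),
$$
\mathbb E_k\|\varepsilon_k-\varepsilon_k^\star\|^2\le\mathbb E_k\|\hat\nabla_k\Lambda-\varepsilon_k^\star\|^2=O(\|x_k-x^\star\|^2+b_k^2)\to0 .
$$
By Lemma 3.5, the left side is also bounded by a deterministic constant for every $k$. Dominated convergence gives $\mathbb E\|\varepsilon_k-\varepsilon_k^\star\|^2\to0$.

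Lemma A.3, applied to (C.3) with the noises $-K\varepsilon_k$ and $-K\varepsilon_k^\star$, now gives $v_k/\sqrt{\gamma_k}\xrightarrow{d}\mathcal N(0,\omega KSK^T)$, and $KSK^T=(W^\star)^{-1}\Omega^\star(W^\star)^{-1}$. Since $z_k-v_k=o_p(\sqrt{\gamma_k})$ and $\bar\alpha_k/\gamma_k\to1$ almost surely, $z_k/\sqrt{\bar\alpha_k}$ has the same limit. ∎
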